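# Assign and Compute: Random Literals and Dropout Let a Simplified Transformer Learn Any Logarithmic-Depth Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Small transformers learn to compose variable binding with modular addition when the operands are sometimes numbers and sometimes variables. We show that mixing these two formats makes much deeper compositions learnable. The target is a straight-line program with $s$ lines, depth $D$, unknown wiring, and unknown binary operations on $N$ symbols. In a training prompt, each intermediate variable and each operand is independently overwritten by a uniformly random literal with probability $\rho\in(0,1/2]$. Only the final answer is revealed. The learner is a simplified transformer with one-hot values, positional attention, and one bilinear MLP per line. It is trained with a small logit scale and with dropout whose rate depends on the format of each line.

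We prove that every stationary point of the population cross-entropy, as a function of the attention and table probabilities, computes the program exactly once dropout is turned off. This holds on all prompts, including those in which nothing is overwritten. End-to-end projected SGD becomes accurate on all prompts in $\mathrm{poly}(s)(N/\rho)^{O(D)}$ steps. For constant $N$ and $\rho$, this is polynomial for all logarithmic-depth circuits, a class that is cryptographically hard to learn at $\rho=0$. Conversely, every learner needs $(N/\rho)^{\Omega(D)}$ examples in the worst case once $D$ exceeds a constant multiple of $\log(N/\rho)$.

## 1 Introduction

A quantity that must be derived in one problem is often simply given in another. Exoo, Bietti and Sous [1] study a small instance of this: modular addition in which each operand is either a number or a previously assigned variable. Their transformer first learns to add numbers, then learns to route the values of variables into the same adder. Their theory describes one gradient step of the second stage, with the adder and the first attention layer already in place.

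It is unclear whether this way of learning extends beyond two mechanisms. In a deep computation, an inner module receives a useful gradient only through outer modules that already work. Two wrong modules can also compensate for each other. Moreover, logarithmic-depth circuits are cryptographically hard to learn from ordinary input–output pairs [2]. This leads to the following questions:

> *Does mixing direct and indirect operands let gradient descent learn an arbitrary composition from final answers? How often must operands be given directly?*

We answer both for straight-line programs and a simplified attention–MLP network trained with format-dependent dropout (Section 3). The directly given values are uniformly random, so prompts are independent of the target program. The learner knows the order of the lines and where each literal appears. It knows neither what a line computes nor which earlier lines it reads.

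In this setting, we prove the following.

- **Every stationary point generalizes.** One directional derivative of the training loss bounds the worst-case error over all prompts. The bound holds at every parameter value, for arbitrary operations and fan-out.
- **End-to-end SGD learns the program.** All parameters are trained together on one fixed distribution. At literal rate $0<\rho\le 1/2$, training takes $\mathrm{poly}(s)(N/\rho)^{O(D)}$ steps.
- **The dependence on depth and literal rate is optimal**, up to the constant in the exponent, when $D\ge 6\lceil\log_2(N/\rho)\rceil+2$.
- **The mechanism is recovered.** For operations such as modular addition, AND and XOR, the learned attention patterns and tables approach the true ones on all lines that feed the output.

**Related work.** The closest idea is the value injection model of Angluin, Aspnes, Chen and Wu [3], extended to larger alphabets in [4]. They learn logarithmic-depth circuits with a combinatorial algorithm that adaptively fixes internal wires and observes the output. Our prompts are passive and our learner is SGD. However, our prompts can also overwrite a single operand, which is a finer intervention than theirs, so neither result contains the other. We borrow their idea of observing a gate through a path whose side inputs are fixed.

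Several guarantees for gradient-based learning of deep compositions use intermediate supervision: chains of thought [5, 6], labels for sub-compositions [7], or a hierarchy of auxiliary labels [8]. Some of these reach polynomial depth. Malach and Shalev-Shwartz [9] use only final labels, but require a known tree, correlation between gates and the label, and layerwise training. Mixtures of easy and hard inputs are analyzed for parities in [10], and outcome rewards for autoregressive compositions in [11]. SGD can emulate any efficient learner given a specially built network and initialization [12]. Our landscape result holds throughout the parameter space of one fixed model. We know of no earlier result of this kind for arbitrary logarithmic-depth circuits with unknown wiring and only final labels.

Random literals play a role similar to restart distributions in policy optimization [13, 14]. The distances in our proof resemble bisimulation metrics [15].

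## 2 Background

**Straight-line programs.** Let $\Sigma$ be an alphabet of size $N\ge2$. A program has lines $1,\dots,s$, of which the first $n$ are inputs, with $1\le n<s$. Each later line $v$ has a table $g_v:\Sigma^2\to\Sigma$ and two pointers $\pi(v,1),\pi(v,2)<v$. Line $s$ is the output. A non-input line is *relevant* if it is $s$ or can be reached from $s$ by following pointers. The *depth* is the largest number of non-input lines on such a path. Throughout, $D$ is an upper bound on the depth.

**Differentiable interpreters.** Replacing pointers and table entries by probability vectors makes a program differentiable. Related relaxations appear in program induction [16], logic gate networks [17] and Transformer Programs [18]. They can have many bad local minima, even for parity problems [16].

**Distances between distributions.** Write $e_a$ for the one-hot vector of $a\in\Sigma$ and $\mu$ for the uniform vector. For a pseudometric $d$ on $\Sigma$ and $x\in\mathbb R^\Sigma$, put
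$$d(x,a)=\sum_b x(b)\,d(b,a),\qquad \bar d=\frac1{N^2}\sum_{a,b}d(a,b).$$
For $a\ne b$ we have $d(a,b)\le d(\mu,a)+d(\mu,b)\le N\bar d$.

If the entries of $x$ sum to zero, its Kantorovich seminorm $\|x\|_d$ is the supremum of $\langle f,x\rangle$ over functions $f$ that are 1-Lipschitz for $d$. For such $x$, and any probability vector $h$,
$$|d(x,a)|\le\|x\|_d\le \tfrac N2\bar d\,\|x\|_1,\qquad \|h-e_a\|_d\le d(h,a),\qquad \|x\|_d+\|x\|_{d'}\le\|x\|_{d+d'}.\tag{1}$$
These follow directly from the definition. For the last one, add a 1-Lipschitz function for $d$ to one for $d'$.

## 3 Setup

**Prompts.** In a prompt, each line is either *assigned* a literal from $\Sigma$ or *computed* from two operands. Input lines are always assigned. Each operand is a literal or a star $\star$. A star in slot $(v,i)$ stands for the value of line $\pi(v,i)$. Evaluating the lines in order gives values $y_1,\dots,y_s$, and the label is $y_s$.

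For example, let the hidden program be `c=a+b, d=c*a, e=d+c` modulo 59.

| a | b | c | d | e | label |
|---|---|---|---|---|---|
| 3 | 5 | (⋆,⋆) | (⋆,⋆) | (17,32) | 49 |
| 3 | 5 | 17 | (⋆,2) | (⋆,⋆) | 51 |
| 3 | 5 | (⋆,⋆) | (⋆,⋆) | (⋆,⋆) | 32 |

A prompt is *plain* if only its inputs carry literals, as in the last row. A computed line is *active* if it is $s$ or is the target of a starred slot of an active line. The *depth of a prompt* is the largest number of active lines on a path of starred slots from $s$. In a plain prompt, the active lines are exactly the relevant ones.

**Model.** Each non-input line $v$ has two attention distributions $A_{v,1},A_{v,2}$ over earlier lines. For each $(a,b)\in\Sigma^2$, it also has a distribution $G_v(a,b)$ over $\Sigma$. Extend the table bilinearly:
$$G_v(x,x')=\sum_{a,b}x(a)x'(b)\,G_v(a,b).$$
A line assigned the literal $a$ has state $h_v=e_a$. A computed line has state
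$$h_v=G_v(x_1,x_2),\qquad x_i=\begin{cases}e_a&\text{if slot }i\text{ holds the literal }a,\\ z_{v,i}:=\sum_{u<v}A_{v,i}(u)\,h_u&\text{if it holds a star.}\end{cases}$$
This is a looped causal transformer with one token per line, two positional heads, identity value matrices, and a quadratic MLP with position-dependent output weights. The reading of literals is fixed.

We call each trainable distribution a *block*. The parameter $\theta$ lies in the product $\Theta$ of the corresponding simplices and has $P\le sN^3+s^2$ coordinates. The true program is a vertex $\theta^*$ of $\Theta$.

**Data distribution.** Lines are drawn independently, and all literals are independent and uniform. A non-input line is assigned with probability $\rho$. It is computed with no star with probability $p_0$, with a star only in slot $i$ with probability $p_1$ for each $i$, and with two stars with probability $p_2$.

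Our main example, $\mathcal D_\rho$, overwrites every non-input line and every operand independently with probability $\rho$:
$$p_0=(1-\rho)\rho^2,\qquad p_1=(1-\rho)^2\rho,\qquad p_2=(1-\rho)^3.$$

**Training.** We use a form of dropout [19]. Each line is independently either kept or has its state replaced by $\mu$.

- An input line is kept with probability $r\in[\rho,1]$.
- Any other assigned line is always kept.
- A computed line with $m$ stars is kept with probability $\kappa_m$.

Dropout does not affect the label. With logit scale $\alpha$, the loss is the cross-entropy
$$\ell=-\alpha h_s(y_s)+\log\sum_a e^{\alpha h_s(a)},\qquad L(\theta)=\mathbb E\,\ell,$$
where the expectation is over the prompt and the dropout.

Put $q_m=\kappa_mp_m$, $\tau=\rho-r(1-\rho)$ and $c=1/100$. We assume
$$0<\alpha\le c\tau,\qquad q_0\le \frac{c\tau}N,\qquad 0<q_1\le\frac{cq_0}N,\qquad q_2\le\frac{c\tau q_1}{N^2D}.\tag{2}$$
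Our bounds are stated in terms of
$$\Lambda_j=\frac{2N}{\alpha\tau}\Big(\frac N{q_1}\Big)^j,\qquad j\ge1.$$

Condition (2) can be met in two ways, neither of which depends on the tables or the wiring.

1. *Any literal rate, with dropout.* For $\mathcal D_\rho$ with $0<\rho\le1/2$, take $r=\rho$, so that $\tau=\rho^2$. Take $\alpha=c\rho^2$, $q_0=c\rho^2/N$, $q_1=c^2\rho^2/N^2$, and any admissible $q_2$. These satisfy $q_m\le p_m$, and $\Lambda_j=(N/\rho)^{O(j)}$.
2. *Frequent literals, without dropout.* Take $r=\kappa_m=1$, $\alpha=c/2$, $p_0=c/(2N)$, $p_1=cp_0/N$ and $p_2\le cp_1/(2N^2D)$. Then $\tau=2\rho-1\ge1/2$, and $\Lambda_j=N^{O(j)}$.

**Evaluation.** Dropout is off at test time. We write $\mathrm{err}_j(\theta)$ for the maximum of $1-h_s(y_s)$ over all prompts of depth at most $j$. If $\mathrm{err}_D(\theta)<1/2$, the largest logit is correct on every prompt.

## 4 Generalization Results

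**Learning from final answers.** Our main guarantee is the following.

**Theorem 4.1 (Informal).** *Fix any program and any $0<\rho\le1/2$. Train the model of Section 3 on fresh prompts from $\mathcal D_\rho$, with the dropout and logit scale of choice 1. After $\mathrm{poly}(s,1/\varepsilon,1/\delta)\,(N/\rho)^{O(j)}$ steps, projected SGD returns $\theta$ with $\mathrm{err}_j(\theta)\le\varepsilon$, with probability at least $1-\delta$. The same holds for ordinary SGD on softmax logits, started at zero, with a small log-barrier regularizer.*

The formal statement is Theorem B.1. Taking $j=D$ covers all prompts, including those far from the training distribution. Plain prompts have total training probability $(1-\rho)^{3(s-n)}$. We may even take $\kappa_2=0$, so that no MLP is ever trained on two retrieved values.

**Literals are needed.** At $\rho=0$ the learner sees only ordinary input–output pairs. Kharitonov [2] showed that, if factoring Blum integers is hard, no polynomial-time algorithm learns logarithmic-depth Boolean circuits from such pairs under the uniform distribution. For positive $\rho$ we have an unconditional bound, proved in Appendix C.

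**Theorem 4.2.** *Let $0<\rho<1$ and $D\ge6\lceil\log_2(N/\rho)\rceil+2$. There are two programs of depth $D$, with the same wiring and at most $16D(N/\rho)^3$ lines, with the following property. Any learner that answers a given plain prompt correctly with probability at least $2/3$ under each program needs at least $\frac13(N/\rho)^{D/8}$ examples from $\mathcal D_\rho$.*

In particular, fix $N$ and consider programs of depth at most $\log_2s$, with $s^{-1/10}\le\rho\le1/2$. Padding the hard programs with unused lines shows that the sample complexity is $s^{\Theta(\log(1/\rho))}$ for large $s$. In this range, polynomial-time learning is possible exactly when $\rho$ is bounded away from zero, and SGD then achieves it.

## 5 Loss Landscape and Emergent Mechanisms

Call a table $g$ *separating* if, for all $a\neq a'$, we have $g(a,\cdot)\ne g(a',\cdot)$ and $g(\cdot,a)\ne g(\cdot,a')$. Every group operation is separating, as are AND and OR.

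Let $\mathrm{mis}_j(\theta)$ be the largest mass that a block places off its true entry, among non-input lines reachable from $s$ by at most $j-1$ pointers.

**Theorem 5.1.** *Assume (2). For every program of depth at most $D$, every $\theta\in\Theta$ and every $j\ge1$,*
$$\mathrm{err}_j(\theta)\le\Lambda_j\,\langle\nabla L(\theta),\theta-\theta^*\rangle.$$
*If all tables are separating, the same bound holds for $\mathrm{mis}_j(\theta)$.*

A point $\theta$ is stationary if $\langle\nabla L(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. Taking $\theta'=\theta^*$ shows that every stationary point is exact on every prompt. For separating tables, it also agrees with $\theta^*$ on all relevant lines.

Some condition such as (2) is required. When literals are rare and nothing is dropped, two cancelling errors can stabilize each other.

**Proposition 5.2.** *Fix $\alpha>0$ and use no dropout. There is a five-line Boolean program such that, for all sufficiently small $\rho>0$, the loss on $\mathcal D_\rho$ has a strict local minimum with $\mathrm{err}_1=1$.*

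The proof is in Appendix C.

## 6 A Progress Measure for Training Dynamics

The proof of Theorem 5.1 weighs each mistake by how visible it is at the output. Visibility can differ exponentially between lines of the same depth, and even between pairs of symbols on one line. We therefore give each relevant line its own pseudometric.

Let $d_s(a,a')=\mathbf 1\{a\ne a'\}$. Working backward from $s$, define
$$d_{v,1}(a,a')=\frac{q_1}N\sum_b d_v\big(g_v(a,b),g_v(a',b)\big),\qquad d_u=\sum_{(v,i):\,\pi(v,i)=u}d_{v,i}\quad(u<s).$$
Define $d_{v,2}$ in the same way, with the arguments of $g_v$ exchanged. Here and below, $v$ ranges over relevant lines. Put
$$\Delta_v(a,b)=d_v\big(G_v(a,b),g_v(a,b)\big),\qquad t_v=\frac1{N^2}\sum_{a,b}\Delta_v(a,b),\qquad M_{v,i}=\big(1-A_{v,i}(\pi(v,i))\big)\,\bar d_{v,i}.$$
Thus $t_v$ measures the error in a table and $M_{v,i}$ the error in an attention head. Our progress measure is
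$$S(\theta)=\sum_v q_0t_v+\tau\sum_{v,i}M_{v,i}.$$
It is nonnegative and affine in $\theta$.

**Proposition 6.1.** *Assume (2). For all $\theta\in\Theta$ and $j\ge1$:*

*(a)* $\langle\nabla L(\theta),\theta-\theta^*\rangle\ge\frac\alpha2S(\theta)$.

*(b)* $\mathrm{err}_j(\theta)\le\frac N\tau(N/q_1)^jS(\theta)$.

*(c) If all tables are separating, (b) also holds for $\mathrm{mis}_j(\theta)$.*

Theorem 5.1 follows at once. To prove (a), we move all blocks toward their true values at the same time. Each block gains in proportion to its own term of $S$. Its interactions with errors on earlier lines are charged to that same term, and they are small because an earlier line is rarely both computed and kept. This is why $q_0$ and $q_1$ need not shrink with the size or depth of the program. Appendix A gives the details.

## 7 Conclusion

Mixing direct and indirect operands can teach a network much more than a two-step composition. In our model, any constant rate of random literals, together with suitable dropout, removes all stationary points that fail to generalize. It also makes logarithmic-depth programs learnable in polynomial time, and the exponential dependence on depth is unavoidable for this data.

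The model is simplified. It uses one-hot values and a separate table for each line, so it does not address Fourier features or held-out table entries. The dropout is heavy, and we have not optimized the exponents. It remains open whether standard transformers benefit from random literals in the same way.

## A Analysis of the Progress Measure

**Notation.** Let $q=q_0+2q_1+q_2$ be the probability that a non-input line is computed and kept. Let $\gamma=Nq_2/q_1$. Since $\tau\le1$ and $N\ge2$, condition (2) gives
$$Nq\le1.1c\tau,\qquad q\le c,\qquad \gamma\le\frac{c\tau}{ND},\qquad 8Nq_1+7N^2q_2\le9cq_0.\tag{3}$$
Put $S_v=q_0t_v+M_{v,1}+M_{v,2}$, so that $\sum_vS_v\le S/\tau$. We write $\pi$ for $\pi(v,i)$ when the slot is clear.

The first lemma sums local inequalities over a program without paying for fan-out.

**Lemma A.1.** *Fix a prompt of depth at most $j$ in which line $s$ is computed. Attach numbers $X_v,C_v\ge0$ to its active lines and $X_{v,i}\ge0$ to their starred slots. Set $X_u=0$ on all other lines. Let $K'\ge K\ge1$. Suppose that, for every line $u$ and every active $v$,*
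$$\sum_{(v,i):\,\pi(v,i)=u}X_{v,i}\le X_u,\qquad X_v\le C_v+K\sum_iX_{v,i}.$$
*Then*
$$X_s+(K'-K)\sum_{v,i}X_{v,i}\le (K')^{j-1}\sum_vC_v.$$

*Proof.* Give the active line $v$ the weight $\omega_v=(K')^m$, where $m\le j-1$ is the number of steps on the longest path of starred slots from $s$ to $v$. If the target $\pi$ of a starred slot $(v,i)$ is active, then $\omega_\pi\ge K'\omega_v$. Otherwise $X_{v,i}=0$. Therefore
$$X_s+K'\sum_{v,i}\omega_vX_{v,i}\le\sum_v\omega_vX_v\le\sum_v\omega_vC_v+K\sum_{v,i}\omega_vX_{v,i}.$$
Rearrange and use $1\le\omega_v\le(K')^{j-1}$. ∎

The second lemma shows that the best line from which to read $y_\pi$ is $\pi$ itself, whatever the parameters and the wiring.

**Lemma A.2.** *For every $\theta$, every pseudometric $d$, and all lines $u\ne\pi$, under the training distribution with dropout,*
$$\mathbb E\big[d(h_u,y_\pi)-d(h_\pi,y_\pi)\big]\ge(\tau-2Nq)\,\bar d.$$

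*Proof.* Call a line *shown* if it is assigned and kept. Each line is shown with probability between $\rho$ and $r$. For any line $k$, put $\tilde h_k=e_{y_k}$ if $k$ is shown, and $\tilde h_k=\mu$ otherwise. Then $h_k\ne\tilde h_k$ with probability at most $q$. Replacing $h$ by $\tilde h$ thus changes the left side by at most $2Nq\bar d$.

We have $\mathbb E\,d(\tilde h_k,y_\pi)=\mathbb E\,d(\mu,y_\pi)-I_k$, where
$$I_k=\mathbb E\big[\mathbf 1\{k\text{ shown}\}\big(d(\mu,y_\pi)-d(y_k,y_\pi)\big)\big].$$
A shown value is uniform, so $I_\pi\ge\rho\bar d$.

To bound $I_u$, split according to whether $\pi$ is assigned. If it is and $u$ is shown, then $y_u$ and $y_\pi$ are independent and uniform. This case contributes zero. The event that $\pi$ is not assigned has probability at most $1-\rho$, and it is independent of the format, literal and dropout of line $u$. On this event we use the triangle inequality
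$$d(\mu,y_\pi)-d(y_u,y_\pi)\le d(\mu,y_u).$$
It follows that $I_u\le r(1-\rho)\bar d$. Hence $I_\pi-I_u\ge\tau\bar d$. ∎

### Proof of Proposition 6.1(a)

A dot denotes the derivative at $t=0$ along $\theta+t(\theta^*-\theta)$. We must show that $-\dot L\ge\alpha S/2$.

The vectors $\dot h_v$ and $\dot z_{v,i}$ sum to zero, and $\dot h_v=0$ unless $v$ is computed and kept. We regard $z_{v,i}$ as defined whether or not its slot is starred. The quantities $z_{v,i}$, $\dot z_{v,i}$ and $y_{\pi(v,i)}$ depend only on earlier lines. They are therefore jointly independent of the format, literals and dropout of line $v$.

**Step 1: size of the derivatives.** Differentiating the attention output gives
$$\dot z_{v,i}=h_\pi-z_{v,i}+\sum_uA_{v,i}(u)\dot h_u=\dot h_\pi+\sum_{u\ne\pi}A_{v,i}(u)\big[(h_\pi-h_u)+(\dot h_u-\dot h_\pi)\big].\tag{4}$$
On a computed and kept line, $\|\dot h_v\|_1\le2+\|\dot z_{v,1}\|_1+\|\dot z_{v,2}\|_1$. Since $8q\le1$, induction over all lines, relevant or not, yields
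$$\mathbb E\|\dot z_{v,i}\|_1\le3,\qquad\mathbb E\|\dot h_v\|_1\le8q.\tag{5}$$

**Step 2: one attention head.** Define the unsigned quantities
$$X_v=\mathbb E\|\dot h_v\|_{d_v},\qquad X_{v,i}=\mathbb E\|\dot h_\pi\|_{d_{v,i}},\qquad Z_{v,i}=\mathbb E\|\dot z_{v,i}\|_{d_{v,i}},$$
and their signed counterparts
$$\Phi_v=-\mathbb E\,d_v(\dot h_v,y_v),\qquad\Phi_{v,i}=-\mathbb E\,d_{v,i}(\dot h_\pi,y_\pi),\qquad\Psi_{v,i}=-\mathbb E\,d_{v,i}(\dot z_{v,i},y_\pi).$$
By (1), (4) and (5),
$$Z_{v,i}\le X_{v,i}+\tfrac N2(2+16q)M_{v,i}\le X_{v,i}+2NM_{v,i}.\tag{6}$$
For the signed version, apply Lemma A.2 to the terms $h_\pi-h_u$ in (4). Bound the terms $\dot h_u-\dot h_\pi$ by (1) and (5). Using (3), we obtain
$$\Psi_{v,i}\ge\Phi_{v,i}+(\tau-2Nq-8Nq)M_{v,i}\ge\Phi_{v,i}+(1-11c)\tau M_{v,i}.\tag{7}$$

**Step 3: one MLP.** Let $G_v^*$ be the bilinear extension of the true table, and let $H_v=G_v^*-G_v$. By (1),
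$$\|H_v(x,x')\|_{d_v}\le\sum_{a,b}|x(a)|\,|x'(b)|\,\Delta_v(a,b).\tag{8}$$
Also, for every $x$ whose entries sum to zero,
$$\frac{q_1}N\sum_b\|G_v^*(x,e_b)\|_{d_v}\le\|x\|_{d_{v,1}},\tag{9}$$
and similarly for the second slot. Indeed, if each $f_b$ is 1-Lipschitz for $d_v$, then $a\mapsto\frac{q_1}N\sum_bf_b(g_v(a,b))$ is 1-Lipschitz for $d_{v,1}$.

First suppose that $v$ is kept and has two literal operands $a,b$. Then $\dot h_v=e_{y_v}-G_v(a,b)$. This case contributes exactly $q_0t_v$ to $\Phi_v$, and at most $q_0t_v$ to $X_v$.

Now suppose that $v$ is kept and has a star. With $\dot x_i=0$ for a literal operand, write
$$\dot h_v=G_v^*(\dot x_1,x_2)+G_v^*(x_1,\dot x_2)+R_v,$$
where
$$R_v=H_v(x_1,x_2)-H_v(\dot x_1,x_2)-H_v(x_1,\dot x_2).$$
We treat the pieces in turn.

- *The remainder.* With one star, average (8) over the literal and use (5). The conditional mean of $\|R_v\|_{d_v}$ is then at most $4Nt_v$. With two stars it is at most $7N^2t_v$. By (3), the remainder contributes at most $9cq_0t_v$ in absolute value to each of $X_v$ and $\Phi_v$.
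- *The $G^*_v$ term with one star.* Say the star is in slot 1 and the literal is $b$. The term is $G_v^*(\dot z_{v,1},e_b)$, and $y_v=g_v(y_\pi,b)$. By the definition of $d_{v,1}$, it contributes exactly $\Psi_{v,1}$ to $\Phi_v$. By (9), it contributes at most $Z_{v,1}$ to $X_v$. Slot 2 is symmetric.
- *The $G_v^*$ terms with two stars.* The two operands may be dependent. However, (9) gives the pointwise bound
$$\|G_v^*(\dot z_{v,1},z_{v,2})\|_{d_v}\le\sum_b\|G_v^*(\dot z_{v,1},e_b)\|_{d_v}\le\frac N{q_1}\|\dot z_{v,1}\|_{d_{v,1}},$$
and likewise for slot 2. This case has probability $q_2$, so it contributes at most $\gamma(Z_{v,1}+Z_{v,2})$ in absolute value to each of $X_v$ and $\Phi_v$.

Altogether,
$$X_v\le(1+9c)q_0t_v+(1+\gamma)\sum_iZ_{v,i},\tag{10}$$
$$\Phi_v\ge(1-9c)q_0t_v+\sum_i\Psi_{v,i}-\gamma\sum_iZ_{v,i}.\tag{11}$$

**Step 4: summing the unsigned bounds.** Put $K=1+\gamma$. Inequalities (6) and (10) give
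$$X_v\le2NKS_v+K\sum_iX_{v,i}.$$
By the last inequality in (1), the $X_{v,i}$ of the slots pointing to a line $u$ sum to at most $X_u$. They vanish when $u$ is an input.

Apply Lemma A.1 to the active lines and slots of a plain prompt, with $K'=K+1/D$. Since $K(K')^{D-1}\le e^{1+c}<3$,
$$X_s+\frac1D\sum_{v,i}X_{v,i}\le\frac{6NS}\tau.\tag{12}$$
Together with (6) and (3), this gives
$$\gamma\sum_{v,i}Z_{v,i}\le\gamma\,\frac{8DNS}\tau\le8cS.\tag{13}$$

**Step 5: summing the signed bounds.** For $u<s$, the pseudometric $d_u$ is the sum of the $d_{v,i}$ over the slots pointing to $u$. Hence
$$\sum_v\Phi_v=\Phi_s+\sum_{v,i}\Phi_{v,i}.$$
Insert (7) into (11) and sum over $v$. All the terms $\Phi_{v,i}$ cancel, whatever their signs. By (13),
$$\Phi_s\ge(1-11c)S-8cS=(1-19c)S.$$

Since $d_s$ is the discrete metric, $\Phi_s=\mathbb E\,\dot h_s(y_s)$. With $\hat p=\mathrm{softmax}(\alpha h_s)$, we therefore have
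$$-\dot L=\alpha\big(\Phi_s-\mathbb E\langle\hat p,\dot h_s\rangle\big).$$
The smallest entry of $\hat p$ is at most $1/N$, and the largest is at most $e^\alpha$ times the smallest. Any two entries thus differ by at most $(e^\alpha-1)/N\le2\alpha/N$. By (12),
$$\mathbb E|\langle\hat p,\dot h_s\rangle|\le\frac{2\alpha}NX_s\le12cS.$$
We conclude that $-\dot L\ge\alpha(1-31c)S\ge\alpha S/2$. ∎

### Proof of Proposition 6.1(b) and (c)

In this proof, $K=N/q_1$. Note that $N^2t_v=NKq_1t_v\le NKq_0t_v$.

For (b), fix a prompt of depth at most $j$ and use no dropout. If line $s$ is assigned, the error is zero. Otherwise, put $X_v=d_v(h_v,y_v)$ on active lines and $X_{v,i}=d_{v,i}(h_\pi,y_\pi)$ on their starred slots. The first hypothesis of Lemma A.1 holds by the definition of $d_u$ and because assigned lines are exact.

Let $a^*,b^*$ be the true operand values of an active line $v$. By the triangle inequality,
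$$\begin{aligned}d_v(G_v(a,b),y_v)&\le\Delta_v(a,b)+d_v\big(g_v(a,b),g_v(a^*,b)\big)+d_v\big(g_v(a^*,b),g_v(a^*,b^*)\big)\\&\le N^2t_v+K\,d_{v,1}(a,a^*)+K\,d_{v,2}(b,b^*).\end{aligned}$$
Average this with weights $x_1(a)x_2(b)$. A literal slot contributes zero. For a starred slot, $d_{v,i}(z_{v,i},y_\pi)\le X_{v,i}+NM_{v,i}$. Therefore
$$X_v\le NKS_v+K\sum_iX_{v,i}.$$
Lemma A.1 with $K'=K$ gives $1-h_s(y_s)=X_s\le NK^jS/\tau$.

For (c), let $v$ be reachable from $s$ by at most $j-1$ pointers. Since the tables are separating, induction along that path shows that distinct symbols are at distance at least $K^{1-j}$ under $d_v$, and at least $K^{-j}$ under $d_{v,i}$. The mass of $G_v(a,b)$ off its true entry is thus at most
$$K^{j-1}\Delta_v(a,b)\le K^{j-1}N^2t_v\le NK^jq_0t_v.$$
Also $\bar d_{v,i}\ge K^{-j}/2$, so the mass of $A_{v,i}$ off $\pi$ is at most $2K^jM_{v,i}$. Both bounds are at most $NK^jS/\tau$. ∎

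## B Analysis of Gradient Dynamics

At step $t$, we draw a fresh prompt and dropout pattern, with loss $\ell_t$. Each step takes time polynomial in $s$ and $N$.

**Theorem B.1.** *Assume (2), and fix any program of depth at most $D$.*

*(a) Start from any $\theta_1\in\Theta$, and let*
$$\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-t^{-1/2}\nabla\ell_t(\theta_t)\big).$$
*For all $T,j\ge1$, the average $\bar\theta_T$ of the first $T$ iterates satisfies*
$$\mathbb E\,\mathrm{err}_j(\bar\theta_T)\le\frac{2\Lambda_jP}{\sqrt T}.$$

*(b) Write each block as a softmax of unconstrained logits $w$. Let $B(w)=-\sum_o\log\theta_o(w)$, with the sum over all $P$ coordinates. Given $j\ge1$ and $\varepsilon,\delta\in(0,1)$, set*
$$\lambda=\frac\varepsilon{P\Lambda_j},\qquad T=\Big\lceil\frac{16P^2}{\lambda^4\delta^2}\Big\rceil,\qquad\eta=T^{-1/2}.$$
*Start from $w_1=0$ and let $w_{t+1}=w_t-\eta\nabla_w(\ell_t+\lambda B)(w_t)$. For $t$ uniform in $\{1,\dots,T\}$, we have $\mathrm{err}_j(\theta(w_t))\le\varepsilon$ with probability at least $1-\delta$.*

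*If all tables are separating, both statements also hold for $\mathrm{mis}_j$.*

Theorem 4.1 follows from choice 1 of Section 3, using Markov's inequality in case (a).

Given Proposition 6.1, the proof uses the standard SGD arguments of [20, 21] and the log-barrier argument of [14]. We also need derivative bounds that do not grow with depth.

**Lemma B.2.** *Consider a smooth curve in $\Theta$ along which each block has first derivative of $\ell_1$ norm at most 1, and second derivative of $\ell_1$ norm at most 2. Along this curve, $\mathbb E(\ell')^2\le\alpha^2$ and $|L''|\le1$.*

*Proof.* All norms in this proof are $\ell_1$ norms. We show by induction over all lines that $\mathbb E\|h_v'\|^2\le1$ and $\mathbb E\|h_v''\|\le1$.

For $z=\sum_uA(u)h_u$, the product rule, Minkowski's inequality and the induction hypothesis give
$$(\mathbb E\|z'\|^2)^{1/2}\le2,\qquad\mathbb E\|z''\|\le5.$$
On a computed and kept line, with $z_i=z_{v,i}$,
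$$\|h_v'\|\le1+\|z_1'\|+\|z_2'\|,$$
$$\|h_v''\|\le2+2\|z_1'\|+2\|z_2'\|+2\|z_1'\|\|z_2'\|+\|z_1''\|+\|z_2''\|.$$
This event has probability at most $q$ and is independent of earlier lines. Outside it, both derivatives vanish. Hence $\mathbb E\|h_v'\|^2\le25q\le1$. By Cauchy–Schwarz, $\mathbb E\|h_v''\|\le28q\le1$.

Finally, $|\ell'|\le\alpha\|h_s'\|$ and $|\ell''|\le\alpha^2\|h_s'\|^2+\alpha\|h_s''\|$. Since $\alpha\le c$, the claim follows. ∎

*Proof of Theorem B.1(a).* Subtract from each block of $\nabla\ell_t(\theta_t)$ its $\theta_t$-weighted mean, and call the result $\zeta_t$. This changes neither the projection nor the inner product with $\theta_t-\theta^*$.

Each coordinate of $\zeta_t$ is the derivative of $\ell_t$ as one block moves toward a vertex, at $\ell_1$ speed at most 2. Lemma B.2 gives $\mathbb E\|\zeta_t\|_2^2\le4\alpha^2P\le P$. Since projection is nonexpansive,
$$\langle\zeta_t,\theta_t-\theta^*\rangle\le\frac{\sqrt t}2\big(\|\theta_t-\theta^*\|_2^2-\|\theta_{t+1}-\theta^*\|_2^2\big)+\frac{\|\zeta_t\|_2^2}{2\sqrt t}.$$
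The squared diameter of $\Theta$ is at most $P$. Summing and taking expectations gives
$$\sum_{t\le T}\mathbb E\langle\nabla L(\theta_t),\theta_t-\theta^*\rangle\le\tfrac32P\sqrt T.$$
Since $S$ is affine, Proposition 6.1(a) yields $\mathbb E\,S(\bar\theta_T)\le3P/(\alpha\sqrt T)$. Parts (b) and (c) of the proposition finish the proof. ∎

*Proof of Theorem B.1(b).* Let $F=L+\lambda B\ge0$, viewed as a function of $w$.

Along a unit direction $\xi$ in logit space, a softmax block $p$ has derivatives
$$p'=p\odot(\xi-\mathbb E_p\xi),\qquad p''=p\odot\big((\xi-\mathbb E_p\xi)^2-\mathrm{Var}_p\xi\big).$$
These have $\ell_1$ norms at most 1 and 2. By Lemma B.2, $\|\nabla_w^2L\|\le1$ and $\mathbb E\|\nabla_w\ell_t\|_2^2\le P$.

On a block with $m$ entries, the Hessian of $B$ is $m(\mathrm{diag}(p)-pp^\top)$. Since $\lambda P\le1$, the gradient of $F$ is 2-Lipschitz. Also $F(0)\le\log N+1+\log P\le P$, because $P\ge N^3$.

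As $\eta\le1/2$, smoothness gives
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\frac\eta2\,\mathbb E\|\nabla F(w_t)\|_2^2+\eta^2P.$$
Summing shows that a uniformly chosen iterate satisfies $\mathbb E\|\nabla F(w_t)\|_2^2\le4P/\sqrt T\le\lambda^2\delta$. By Markov's inequality, $\|\nabla F(w_t)\|_2\le\lambda$ with probability at least $1-\delta$.

Fix such an iterate. Take a block $p$ with $m$ entries and true entry $o$, and let $\nabla_pL$ be the gradient with respect to its probabilities. Then
$$-\lambda\le\frac{\partial F}{\partial w_o}=-p_o\,\langle\nabla_pL,\,p-e_o\rangle+\lambda(mp_o-1).$$
Since $p_o>0$, this gives $\langle\nabla_pL,p-e_o\rangle\le\lambda m$. Summing over blocks,
$$\langle\nabla L(\theta),\theta-\theta^*\rangle\le\lambda P=\varepsilon/\Lambda_j.$$
Theorem 5.1 completes the proof. ∎

## C Lower Bound and Spurious Minima

*Proof of Theorem 4.2.* Identify $\Sigma$ with $\{0,\dots,N-1\}$. Let $k=\lceil\log_2(N/\rho)\rceil$ and $J=D-3k-1\ge D/2$.

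**The programs.** There is one input line, and every line with a constant table points to it. A *guard* is a complete binary tree of lines of height $3k$. Its leaves have the constant table 0. Each of its other lines reads its two children, and returns 0 if both are 0 and returns 1 otherwise.

The program also has a chain $v_0,\dots,v_J$, ending at the output. Line $v_0$ has the constant table $\beta\in\{0,1\}$. For $l\ge1$, line $v_l$ reads $v_{l-1}$ and the root of its own guard. It returns its first operand if the second is 0, and returns 0 otherwise.

The two programs differ only in $\beta$, which is the answer on every plain prompt. Each has depth $J+3k+1=D$. The number of lines is $2+J2^{3k+1}\le16D(N/\rho)^3$.

**Random literals usually trigger a guard.** Let $\sigma=1-(1-\rho)^2\in[\rho,2\rho]$. Consider an operand of a computed line that points to a guard line of height $m$. With probability $\sigma$, the operand is a literal or its target is assigned, and its value is then uniform. The probability $f_m$ that its value is 0 therefore satisfies
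$$f_m=\sigma/N+(1-\sigma)f_{m-1}^2,\qquad f_{-1}=1.$$
The recursion is monotone and $f_0\le f_{-1}$, so the sequence is nonincreasing. Put $b_m=(1-\sigma)f_m$. Then
$$b_m=\sigma(1-\sigma)/N+b_{m-1}^2,\qquad b_{-1}=1-\sigma.$$

Suppose that $b=b_{m-1}\ge1/2$. Since $b\le1-\sigma$, we have $\sigma(1-\sigma)\le b(1-b)$, and hence $b_m\le b(1+b)/2$. It follows that
$$\frac{b_m}{1-b_m}\le\frac{1+b}{2+b}\cdot\frac b{1-b}\le\frac23\cdot\frac b{1-b}.$$
The initial odds are at most $1/\rho\le2^k$, so $b_{2k}\le1/2$. From then on $b_m\le2\rho/N+b_{m-1}/2$, which gives
$$b_{3k}\le\min\{1/2,\;5\rho/N\}\le(\rho/N)^{1/4}.$$
For the last inequality, use the bound $1/2$ when $\rho/N\ge1/16$, and the bound $5\rho/N$ otherwise.

**Indistinguishability.** Run both programs on the same random prompt. The labels can differ only if each of $v_1,\dots,v_J$ is computed, has a star in its first slot, and has second operand equal to 0. These $J$ events depend on disjoint sets of lines, and each has probability $(1-\sigma)f_{3k}=b_{3k}$.

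The laws of $T$ labeled examples under the two programs are therefore within total variation distance $T(\rho/N)^{D/8}$. Determining $\beta$ with probability at least $2/3$ under both programs requires this distance to be at least $1/3$. ∎

*Proof of Proposition 5.2.* Take three inputs, with $y_4=y_1\oplus y_2$ and $y_5=y_4\oplus y_3$. Let $\theta^\circ$ be the vertex of $\Theta$ that has the true pointers and both tables negated. It is correct on all eight plain prompts. It is wrong whenever line 5 has two literal operands, so $\mathrm{err}_1(\theta^\circ)=1$.

First let $\rho=0$. Move a single block of $\theta^\circ$ toward another vertex of its simplex. Then $h_5$ moves affinely from $e_{y_5}$ toward the one-hot answer of the modified program.

Every such modified program is wrong on some plain prompt. If a table entry was flipped, that entry is used on some input and changes the answer. If a pointer was redirected, the answer becomes a different affine function of the inputs. So the derivative of $L$ along every edge of $\Theta$ at $\theta^\circ$ is strictly positive.

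There are finitely many edges, and these derivatives are continuous in $\rho$. They therefore stay positive for all sufficiently small $\rho>0$. The edge directions generate all feasible directions at $\theta^\circ$, so $\theta^\circ$ is a strict local minimum. ∎
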